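# The Effect of Small Weight Perturbations on the Per-Layer Gradient of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a random ReLU network, the norm of a per-layer Jacobian fluctuates like the norm of the final activations, whichever layer is chosen. These fluctuations compare independent initializations. We ask how much of them is felt under a random weight perturbation of relative size $\epsilon\to0$, and find that the forward and backward passes behave in opposite ways. At depth $L$ and width $n$, the activations keep their direction. The gradient keeps its direction if $\epsilon\ll\min(L,n)^{-3/2}$, and turns orthogonal if $\epsilon\gg\min(L,n)^{-3/2}$. Above this threshold, a definite part of the Jacobian norm is redrawn. For $L\ll n$, the two log-norms at layer $tL$ have limiting correlation $(1+4t)/5$ with ReLU, and $t$ with concatenated ReLU. The log-norm of the final activations instead moves as a fractional Brownian motion with Hurst index $2/3$. For ResNets and DenseNets we prove non-asymptotic bounds, which place the DenseNet threshold at $(\log L)^{-3/2}$.

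## 1 Introduction

Architectures are often compared through the fluctuations of their gradients at initialization. The paper *The Effect of Residual Architecture on the Per-Layer Gradient of Deep Networks* (ERA below) does so for

$$\|y^l\|^2,\qquad \|J^k\|^2, \tag{1}$$

the squared norms of the activations and of the Jacobian with respect to layer $k$. Its forward-backward duality ties the moments of the second quantity to those of the first. Two conclusions stand out. The statistics of $\|J^k\|$ do not depend on $k$, and concatenated ReLU (CR) networks have the statistics of linear networks.

ERA motivates its analysis by the harm done when $\|J^k\|$ reacts strongly to a small change of the weights. A variance, however, compares two independent networks. We therefore ask: **how far must the weights move before the Jacobian norm is redrawn, and does the duality survive when two nearby networks are compared?**

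It does not survive. The Jacobian norm contains randomness that is visible in the forward pass, and randomness that only back-propagation sees. A vanishing perturbation can preserve the first kind and replace the second by an independent copy.

We make four contributions. (i) We locate the perturbation size at which the gradient decorrelates, at every ratio of depth to width. (ii) We find the joint law of the two Jacobian norms above this threshold. It depends on the layer, although the log-normal marginals for $L\ll n$ do not. (iii) We show that the forward log-norm, as a function of the perturbation, converges to a fractional Brownian motion. (iv) We determine how skip connections move the threshold.

## 2 Related Work

For a single network, Hanin & Nica (2020a) prove log-normal limits for gradients when depth and width grow together, and Hanin & Nica (2020b) estimate the variance of the tangent kernel. Li et al. (2021) treat ResNets, and Littwin et al. (2020) develop the duality of ERA further. These works do not compare nearby weights.

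The closest work is that of Li & Saad (2020), who use the same perturbation as we do. They study the forward overlap at fixed depth, through its mean field recursion and a path integral computation of its large deviations. Our map $\Phi$ is their recursion. For gradients, Allen-Zhu et al. (2019, Thm. 5) bound the relative change by $\tilde O(\omega^{1/3}L^3)$ for all perturbations of spectral norm $\omega$, when the width is a large polynomial in the depth. Bernstein et al. (2020) give deterministic upper bounds. Both cover adversarial perturbations, which we do not. For random perturbations we obtain both sides of the threshold, with limit laws, and the depth may exceed the width.

A parallel literature perturbs the input. It includes the shattered gradients of Balduzzi et al. (2017) and the finite width angle dynamics of Buchanan et al. (2021) and Li & Nica (2023). The curve $\Gamma_\lambda$ below can be guessed from mean field recursions of this kind. The saturation of the threshold at $L\asymp n$, and the results on norms, are invisible at infinite width.

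Our question is one of noise sensitivity (Benjamini et al., 1999), or chaos (Chatterjee, 2014), and we borrow the Hermite identity of Sec. 7.5 from that theory. We also use the sign symmetry of Hanin & Nica (2020a), the volume argument of Newman (1986), and Gaussian conditioning (Bolthausen, 2014). Yao et al. (2025) apply such conditioning to the backward pass of a single finite network.

## 3 Preliminaries and Notations

Let $\phi(t)=\max(t,0)$. We treat two activations together:

- ReLU, with $\sigma(h)=\phi(h)$ and $\kappa=2$.
- CR (Shang et al., 2016), with $\sigma(h)=(\phi(h),-\phi(-h))$ and $\kappa=1$.

Put $\bar n=n/\kappa$. For a fixed unit input $y^0$, a vanilla network computes

$$h^l=W^ly^{l-1}\in\mathbb R^n,\qquad y^l=\bar n^{-1/2}\sigma(h^l)\quad(1\le l\le L),\qquad f=W^{L+1}y^L\in\mathbb R. \tag{2}$$

All weights are independent standard Gaussians. We write $J^k=\partial f/\partial W^k$ and use the Frobenius norm for matrices. The number of nonzero coordinates of $y^l$ is $N_l$. For CR, $N_l=n$. For ReLU, the $N_l$ are independent $\mathrm{Bin}(n,1/2)$ variables up to the first zero.

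Given an independent copy $\tilde W$ of the weights, let

$$W(s)=W\cos s+\tilde W\sin s. \tag{3}$$

A prime marks the network with weights $W(\epsilon)$, which has the same law as the original one. We set

$$\theta_l=\angle(y^l,y'^l),\qquad \theta_*=(3\pi\epsilon^2/2)^{1/3},\qquad D=\min(L,n).$$

Limits for vanilla networks are taken along sequences with $\epsilon>0$ and

$$n,L\to\infty,\quad \log L=o(n),\quad \epsilon\to0,\quad k/L\to t\in[0,1),\quad \epsilon D^{3/2}\to\lambda\in[0,\infty]. \tag{4}$$

Some bound on $L$ is needed, since a ReLU network outputs zero beyond depth of order $2^n$.

**Architectures with skip connections.** For $0<\alpha\le1$, ResNets and DenseNets are defined respectively by

$$\mathbf y^l=\mathbf y^{l-1}+\frac{\sqrt{2\alpha}}{n}W^{l2}\phi(W^{l1}\mathbf y^{l-1}),\qquad \mathbf y^l=\Big(\mathbf y^{l-1},\ \sqrt{\tfrac{2\alpha}{ln}}\,\phi(W^l\mathbf y^{l-1})\Big). \tag{5}$$

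Here $\mathbf y^0\in\mathbb R^n$ is a unit vector, each hidden matrix has $n$ rows, and $f=W^{L+1}\mathbf y^L$.

## 4 Forward Stability and Backward Chaos

The two kinds of randomness in the Jacobian norm can be separated exactly.

**Lemma 1.** *In a vanilla network, condition on $N_1,\dots,N_L$, all nonzero. Let $a_l=\|y^l\|^2/\|y^{l-1}\|^2$ and $G=f/\|y^L\|$. Then*

$$\frac{\|J^k\|^2}{\|y^L\|^2}=\prod_{l=k}^L\frac{b_l}{a_l}+\frac{G^2}{\bar n}\sum_{j=k}^L\frac1{a_j}\prod_{l=k}^{j-1}\frac{b_l}{a_l}, \tag{6}$$

*where $G\sim\mathcal N(0,1)$, $\bar na_l\sim\chi^2_{N_l}$ and $\bar nb_l\sim\chi^2_{N_l-1}$ are independent.*

The forward gains $a_l$ and the backward gains $b_l$ have almost the same law, so a single network hardly distinguishes them. They respond very differently to a perturbation.

### 4.1 Vanilla networks

For $\lambda<\infty$, define

$$\dot u=\lambda^2-\frac{2}{3\pi}u^{3/2},\quad u(0)=0,\qquad \Gamma_\lambda(t)=\exp\Big(-\frac1\pi\int_t^1\sqrt{u(s)}\,ds\Big). \tag{7}$$

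Thus $\Gamma_0=1$. We also set $\Gamma_\infty=0$.

**Theorem 1.** *Under Eq. 4, $\theta_k\to0$ and $\theta_L\to0$ in probability. If $\lambda\in\{0,\infty\}$, or if $L=o(n)$, then*

$$\cos\angle(J^k,J'^k)\to\Gamma_\lambda(t)\quad\text{in probability.}$$

Informally, a fraction $\theta_l/\pi$ of the gates differ between the two networks. These disagreements pull the activations together and push the backward vectors apart. Angles build up to $\epsilon\sqrt D$, and the backward direction remembers $D$ layers, which gives the product $\epsilon D^{3/2}$.

The next theorem answers our main question.

**Theorem 2.** *Assume Eq. 4.*

*(a) If $L=o(n)$, then*

$$\sqrt{\frac{n}{(3\kappa-1)L}}\,\big(\log\|J^k\|^2,\ \log\|J'^k\|^2\big)$$

*converges in law to a pair of jointly Gaussian standard variables with correlation*

$$1-\frac{2\kappa}{3\kappa-1}\int_t^1\big(1-\Gamma_\lambda(s)^2\big)\,ds. \tag{8}$$

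*For $\lambda=\infty$, this is $(1+4t)/5$ for ReLU and $t$ for CR. With $y^L$ in place of $J^k$, the marginals are the same and the correlation is $1$.*

*(b) Let $L/n\to\tau\in(0,\infty]$ and $\lambda=\infty$, and put $T=\kappa\tau(1-t)$. Then*

$$\Big(\frac{\|J^k\|^2}{\|y^L\|^2},\frac{\|J'^k\|^2}{\|y'^L\|^2}\Big)\Rightarrow\big(\mathcal R(V),\mathcal R(V')\big),\qquad \mathcal R(V)=e^{X_T}+G^2\int_0^Te^{X_s}ds. \tag{9}$$

*Here $X_s=\sqrt2(V_s-B_s)-s$ and $e^{X_\infty}=0$. The standard Brownian motions $B,V,V'$ and the standard Gaussian $G$ are independent.*

*(c) If $L=O(n)$, then $\|y'^L\|/\|y^L\|\to1$ and $f'/f\to1$ in probability. If also $\lambda=0$, then $\|J'^k\|/\|J^k\|\to1$ in probability.*

When depth is proportional to width and $n^{-3/2}\ll\epsilon\ll1$, the output is therefore asymptotically unchanged, while the Jacobian norm is multiplied by a random factor of order one. The law of this factor is the same throughout that range of $\epsilon$.

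The motion of the forward norm can be identified on its own scale.

**Theorem 3.** *Under Eq. 4 with $\lambda=\infty$, the process*

$$s\mapsto\frac{\log\|y^L(W(s\epsilon))\|^2-\log\|y^L(W)\|^2}{2\theta_*\sqrt{\kappa L/n}}$$

*converges in finite-dimensional distributions to standard fractional Brownian motion with Hurst index $2/3$.*

### 4.2 Residual and densely connected networks

Let $J=\nabla_Wf$ collect all the per-layer Jacobians. Define

$$\text{ResNet: }\ \Lambda=1+\frac{2\alpha L}{1+\alpha},\ \ \nu=\frac{\alpha L}n;\qquad\text{DenseNet: }\ \Lambda=1+\sum_{l=1}^L\frac{\alpha}{l+\alpha},\ \ \nu=\frac2n.$$

The proof shows that $\Lambda=\mathbb E\|J\|^2/\mathbb Ef^2$. This is the quantity that ERA computes, one layer at a time, from reduced networks.

**Theorem 4.** *There is an absolute constant $C$ such that, for both architectures and all $n\ge10$, $L\ge1$ and $0<\epsilon\le1$,*

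$$\frac{\mathbb E(f-f')^2}{\mathbb Ef^2}\le C(1+\nu)\epsilon^{4/3},\qquad 1-Ce^{C\nu}\epsilon\Lambda^{3/2}\le\frac{\mathbb E\langle J,J'\rangle}{\mathbb E\|J\|^2}\le\frac{C(1+\nu)}{\epsilon^{2/3}\Lambda}. \tag{10}$$

For bounded $\nu$, the threshold is thus $\Lambda^{-3/2}$. An unscaled ResNet with $L=O(n)$ has the same threshold as a vanilla network. With $\alpha=1/L$, the gradient is stable uniformly in depth. A DenseNet with $\alpha=1$ has threshold $(\log L)^{-3/2}$, even at fixed width.

## 5 Concatenated ReLU and Linear Networks

In a linear network, $f$ and $J^k$ are multilinear in the weight matrices. Hence

$$\mathbb E ff'=\cos^{L+1}\!\epsilon\ \mathbb Ef^2,\qquad \mathbb E\langle J^k,J'^k\rangle=\cos^L\!\epsilon\ \mathbb E\|J^k\|^2,$$

and both decorrelate at $\epsilon\asymp L^{-1/2}$. For $L\le n$, CR departs from this in both directions. When $L^{-3/2}\ll\epsilon\ll L^{-1/2}$, only the linear network keeps its gradient. When $L^{-1/2}\ll\epsilon\ll1$, only the CR network keeps its output.

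CR retains an advantage over ReLU. At equal parameter budgets, ERA compares the variance constants $2\sqrt2$ and $5$. By Thm. 2(a), the constants of the redrawn part are $2\sqrt2$ and $4$.

## 6 Conclusions

Forward and backward norms have matching statistics in one network, but only the forward pass is stable under the perturbations studied here. Our results assume Gaussian weights, one input, a scalar output and no biases, and they do not describe perturbations produced by training. We have not determined the limit for $0<\lambda<\infty$ when $L\gtrsim n$. For skip connections we obtain mean square bounds rather than limit laws.

## 7 Proofs

We first fix notation and prove four propositions. Constants $c,C>0$ may change between lines, and $\hat v=v/\|v\|$. Convergence of random variables is in probability unless stated otherwise. Passing to subsequences, we assume that $L/n$ converges in $[0,\infty]$. We write $\mathbb E_l$ for expectation given the first $l$ layers of $W$ and $\tilde W$.

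Let $Z_l$ be the 0/1 gate matrix with $\sigma(h^l)=Z_lh^l$. Then $\Pi_l=Z_lZ_l^\top$ is a projection of rank $N_l$ that fixes $y^l$. With $\delta^l=\partial f/\partial h^l$, $\delta^{L+1}=1$ and $z^l=(W^{l+1})^\top\hat\delta^{l+1}$, we have

$$J^l=\delta^l(y^{l-1})^\top,\qquad \delta^l=\bar n^{-1/2}\|\delta^{l+1}\|Z_l^\top z^l,\qquad f=\langle\delta^l,h^l\rangle=\|\delta^{l+1}\|\langle z^l,y^l\rangle. \tag{11}$$

**One layer.** Put $x_l=1-\cos\theta_l$ and $\cos\psi_l=\cos\epsilon\cos\theta_{l-1}$. In vanilla networks $x_l\le1$. Given the earlier layers, the coordinates $(g_i,g_i')$ of $W^l\hat y^{l-1}$ and $W'^l\hat y'^{l-1}$ are i.i.d. standard Gaussian pairs with correlation $\cos\psi_l$. The event $g_ig_i'<0$ is a planar cone of probability $\psi_l/\pi$, independent of the radius in that plane. Hence, for any centered $\omega$ jointly Gaussian with the pair,

$$\mathbb E[\omega^2\mathbb 1_{g_ig_i'<0}]\le\frac{2\psi_l}\pi\,\mathbb E\omega^2. \tag{12}$$

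Let $Y_i=\sqrt\kappa\,\sigma(g_i)$. For both activations, $\mathbb E|Y_i|^2=1$ and $\mathbb E\,Y_i\cdot Y_i'=K(\psi_l)$, where $K(\psi)=\cos\psi+(\sin\psi-\psi\cos\psi)/\pi$ (Cho & Saul, 2009). With $\cos\psi=(1-x)\cos\epsilon$, define

$$\Phi(x)=1-K(\psi)=x+(1-x)(1-\cos\epsilon)-\frac{\sin\psi-\psi\cos\psi}{\pi}.$$

Since $dK/d\cos\psi=1-\psi/\pi$, the function $\Phi$ is positive, increasing, concave and comparable to $\psi^2$. Moreover,

$$\Phi(x)\le x+\frac{\epsilon^2}2-cx^{3/2},\qquad 2\Phi(x)-2x=(1+o(1))\epsilon^2-(1+o(1))\frac2{3\pi}(2x+\epsilon^2)^{3/2}. \tag{13}$$

The inequality holds on $[0,2]$, and the expansion holds as $x,\epsilon\to0$.

**Good layers.** Let $\Delta_i=(Y_i'-Y_i)/\sqrt{2\Phi(x_{l-1})}$. Denote by $R$ and $S$ the averages over $i$ of $|\Delta_i|^2$ and $(Y_i+Y_i')\cdot\Delta_i$. The gains $a_l,a_l'$ are the averages of $|Y_i|^2,|Y_i'|^2$. Since $\sigma$ is 1-Lipschitz, all these summands are subexponential uniformly in $\psi_l$.

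Call layer $l$ *good* if $R,S,a_l,a_l',N_l/\bar n,N_l'/\bar n$ are within $\eta=(\log(nL)/n)^{1/4}\to0$ of their conditional means. By Bernstein's inequality, this fails with probability smaller than any power of $1/(nL)$. So all layers are good with probability tending to one. We stop forward processes at the first bad layer. Moments of angles, ratios and logarithms are understood to be restricted to good layers.

We use the following *Taylor rule*. Let $\bar X$ be an average of $n$ i.i.d. uniformly subexponential vectors with mean $\mu$ and covariance $\Sigma$. Let $H$ have three bounded derivatives near $\mu$. Restricted to $\|\bar X-\mu\|_\infty\le\eta$, the variable $H(\bar X)-H(\mu)$ has:

- mean $\mathrm{tr}(\Sigma\nabla^2H)/(2n)+O(n^{-3/2})$;
- second moment $\nabla H^\top\Sigma\nabla H/n+O(n^{-3/2})$;
- $L^p$ norm $O(n^{-1/2})$ for each fixed $p$.

**Frozen gates.** The *frozen network* is the linear network whose gates are set by fair signs independent of the weights. A *flip* negates all incoming and outgoing weights of one hidden unit, with the gates held fixed.

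**Proposition 1.** *On the event that all $N_l\ge1$, a flip-invariant function of the weights and gates has the same law in the true and frozen networks.*

*Proof.* Fix a sign pattern with all $N_l\ge1$. The true network has this pattern exactly when the linear network with these gates has pre-activations of these signs. Those pre-activations are almost surely nonzero. A flip negates exactly one of them and preserves the law of the weights. So the pattern occurs with probability $2^{-nL}$, independently of any flip-invariant function of that linear network. □

**Proposition 2.** *Write $x_l=\Phi(x_{l-1})(1+U_l)$. Then $\mathbb E_{l-1}U_l=O(1/n)$ and $\mathbb E_{l-1}|U_l|^p=O(n^{-p/2})$. The variable $\log(a_l'/a_l)$ is conditionally symmetric, with $L^p$ norm $O(\sqrt{\Phi(x_{l-1})/n})$. As $n\to\infty$ and $\psi_l\to0$,*

$$\bar n\,\mathbb E_{l-1}U_l\to1,\qquad\bar n\,\mathbb E_{l-1}U_l^2\to4,\qquad \frac{\bar n\,\mathbb E_{l-1}\log^2(a_l'/a_l)}{\Phi(x_{l-1})}\to8.$$

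*Proof.* The law of cosines gives

$$a_l'-a_l=\sqrt{2\Phi(x_{l-1})}\,S,\qquad 1+U_l=\frac{R-S^2/(\sqrt{a_l}+\sqrt{a_l'})^2}{\sqrt{a_la_l'}}.$$

The mean of $(R,S,a_l,a_l')$ is $(1,0,1,1)$, so the Taylor rule gives the bounds. Symmetry follows by exchanging $g$ and $g'$.

As $\psi_l\to0$, the summands converge in every $L^p$ to $\iota(\tilde g^2,2g\tilde g,g^2,g^2)$. Here $g,\tilde g$ are independent standard Gaussians, and $\iota=\kappa|\dot\sigma(g)|^2$ has mean $1$ and second moment $\kappa$. For $a_l'=a_l$, the formula reads $1+U_l=R/a_l-S^2/(4a_l^2)$. Therefore

$$n\mathbb E_{l-1}U_l\to(3\kappa-1)-(\kappa-1)-\kappa=\kappa,\qquad n\mathbb E_{l-1}U_l^2\to\mathrm{var}\big(\iota(\tilde g^2-g^2)\big)=4\kappa.$$

Finally $n\mathbb E_{l-1}S^2\to4\kappa$, which gives the third limit. □

**Proposition 3.**

*(i) For all $l$, $\mathbb Ex_l\le C(\epsilon^{4/3}+n^{-2})$.*

*(ii) If $L=o(n)$ and $\lambda<\infty$, then $\max_l|L^2\psi_l^2-u(l/L)|\to0$.*

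*(iii) If $\lambda=\infty$ and $l\theta_*\to\infty$, then $2x_l/\theta_*^2$ and $\psi_l^2/\theta_*^2$ tend to $1$ in $L^1$.*

*(iv) If $\lambda=0$, the sum of $\psi_l$ over any deterministic interval of $O(D)$ layers tends to $0$.*

*Proof.* (i) Prop. 2 and Jensen's inequality give $\mathbb Ex_l\le(1+C/n)\Phi(\mathbb Ex_{l-1})$. Hence $\mathbb Ex_l\le\bar x$ whenever $(1+C/n)\Phi(\bar x)\le\bar x$. By Eq. 13, a large multiple of $\epsilon^{4/3}+n^{-2}$ qualifies.

(ii) We first show that, for deterministic $j$ and $M=o(n)$,

$$\max_{1\le i\le M}\big|\log x_{j+i}-\log\Phi^{\circ i}(x_j)\big|\to0. \tag{14}$$

By concavity and positivity, $s\mapsto\log\Phi(e^s)$ has slope in $[0,1]$. So the difference in Eq. 14 is a weighted sum of $\log(1+U_{j+1}),\dots,\log(1+U_{j+i})$, with nondecreasing weights in $[0,1]$. Summation by parts bounds it by twice the largest absolute unweighted partial sum. By Prop. 2 and Doob's inequality, this is $O_P(\sqrt{M/n})$.

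Take $j=0$ and $M=L$. By Eq. 13, $2L^2\Phi^{\circ l}(0)$ is an Euler scheme for Eq. 7, with step $1/L$ and error $o(1/L)$ per step. This proves (ii).

(iii) Now $n\theta_*\to\infty$, so in (i) we may take $\bar x=(1+o(1))\theta_*^2/2$. Below any fixed fraction of $\theta_*^2/2$, the increasing orbit $\Phi^{\circ i}(0)$ gains at least $c\epsilon^2$ per step. It therefore passes that level within $O(1/\theta_*)$ steps. Apply Eq. 14 with $j=l-M$ and $\theta_*^{-1}\ll M\ll\min(l,n)$. Monotonicity gives $2x_l/\theta_*^2\ge1-o_P(1)$. Together with the bound on the mean, this gives convergence in $L^1$. The claim for $\psi_l$ follows because $\epsilon=o(\theta_*)$.

(iv) Let the interval start after layer $j$. Inside it, $\mathbb E_jx_l\le C(x_j+D\epsilon^2)$, so

$$\mathbb E_j\sum\psi_l\le CD\sqrt{x_j+D\epsilon^2}.$$

It suffices to prove $x_j=O_P(D\epsilon^2)$. For $L\le n$, the same bound started at layer $0$ does so.

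For $L>n$, put $r=n\epsilon^2\to0$ and $\Psi(x)=(x+r)^{1/4}$. With $x=x_{l-1}$ and $\beta=\Phi(x)/(\Phi(x)+r)$,

$$\mathbb E_{l-1}\Psi(x_l)\le\Psi(\Phi(x))\Big[1+\frac\beta4\mathbb E_{l-1}U_l-\frac{3\beta^2}{32}\mathbb E_{l-1}U_l^2+O(n^{-3/2})\Big].$$

Fix a small constant $x_\circ$ and distinguish three cases.

- If $x\ge x_\circ$, then $\Psi(\Phi(x))\le(1-c)\Psi(x)$ by Eq. 13.
- If $20r\le x\le x_\circ$, then $\Phi(x)\ge x/2$ and $\beta\ge10/11$. By Prop. 2, the bracket is at most $1-1/(20n)$. Also $\Psi(\Phi(x))\le(1+1/(160n))\Psi(x)$.
- If $x\le20r$, the right side is at most $(1+C/n)\Psi(x)$.

In every case, $\mathbb E_{l-1}\Psi(x_l)\le(1-c/n)\Psi(x)+Cr^{1/4}/n$. Hence $\mathbb E\Psi(x_j)\le Cr^{1/4}$, as required. □

**Conditioning on both forward passes.** Let $E_l$ be the projection onto the span of $y^l$ and $y'^l$. Let $\mathcal F$ be generated by $W^{l+1}E_l$ and $\tilde W^{l+1}E_l$ for $0\le l\le L$. It determines both forward passes, and hence which layers are good. Each $E_l$ is determined by the earlier generators. On an enlarged space we may therefore write

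$$W^{l+1}=W^{l+1}E_l+\Omega^{l+1}(I-E_l),$$

and likewise for $W'$, where $(\Omega,\Omega')$ is a copy of $(W,W')$ independent of $\mathcal F$.

Let $\mathcal G_l$ be generated by $\mathcal F$ and by $\Omega^j,\Omega'^j$ for $j>l$. It determines $\delta^l$ and $\delta'^l$. Put $c_l=\cos\angle(\delta^l,\delta'^l)$ and $\xi^l=(\Omega^{l+1})^\top\hat\delta^{l+1}$. Given $\mathcal G_{l+1}$, the vectors $\xi^l,\xi'^l$ are standard Gaussian with cross-covariance $c_{l+1}\cos\epsilon\cdot I$, and

$$z^l=\xi^l+E_l(z^l-\xi^l).$$

Let $e^l$ be the normalized component of $y'^l$ orthogonal to $y^l$, and put $\zeta_l=\langle z^l,e^l\rangle$. Given the first $l$ layers, $\delta^{l+1}$ depends on $W^{l+1}$ only through $W^{l+1}\hat y^l$. Consequently:

$(\star)$ *Given the first $l$ layers of both networks, the component of $z^l$ orthogonal to $y^l$ is standard Gaussian.*

So $\zeta_l$ has bounded moments. The same holds for $\langle z^l,\hat y^l\rangle$, which is flip-invariant by Eq. 11 and standard Gaussian in the frozen network. Since $E_l$ has rank two, every $\mathcal F$-measurable matrix $Q$ of operator norm at most one satisfies

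$$(z^l)^\top Qz'^l=(\xi^l)^\top Q\xi'^l+O_{L^p}(1). \tag{15}$$

For example, one cross term is bounded by $\|E_lQ^\top\xi^l\|\,\|E_l(z'^l-\xi'^l)\|$. Eq. 15 also holds when both vectors come from the same network.

**Proposition 4.** *If $\lambda=\infty$ and $(L-j)\theta_*\to\infty$, then $c_j\to0$. If $\lambda<\infty$, $L=o(n)$ and $j/L\to s$, then $c_j\to\Gamma_\lambda(s)$.*

*Proof.* By Eq. 11, $c_l=(z^l)^\top Z_lZ_l'^\top z'^l/(\|\Pi_lz^l\|\|\Pi_l'z'^l\|)$. Apply Eq. 15 to the three quadratic forms. Their Gaussian versions deviate from their conditional means by $O_{L^p}(\sqrt n)$. A first order expansion gives

$$c_l=\gamma_l\cos\epsilon\;c_{l+1}+m_l+O_{L^1}(1/n),\qquad\gamma_l=\frac{\mathrm{tr}(Z_lZ_l'^\top)}{\sqrt{N_lN_l'}},$$

with $\mathbb E[m_l\mid\mathcal G_{l+1}]=0$ and $\mathbb Em_l^2\le C/n$. Here we use $|c_l|\le1$ on the event, of probability $O(n^{-2})$, that $\|\Pi_lz^l\|^2<N_l/2$ or $\|\Pi_l'z'^l\|^2<N_l'/2$.

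The $\gamma_l\in[0,1]$ are $\mathcal F$-measurable, so the terms $m_l$ remain orthogonal upon iteration. For $M=o(n)$,

$$c_j=c_{j+M}\prod_{l=j}^{j+M-1}(\gamma_l\cos\epsilon)+O_{L^1}(\sqrt{M/n}). \tag{16}$$

Let $F_l$ count the units of layer $l$ whose signs differ. Conditionally, $F_l\sim\mathrm{Bin}(n,\psi_l/\pi)$. Hence the partial sums of $F_l/n-\psi_l/\pi$ over the interval tend to zero uniformly. For CR, $1-\gamma_l=F_l/n$. For ReLU, $\gamma_l=(N_l+N_l'-F_l)/(2\sqrt{N_lN_l'})$ and $|N_l-N_l'|\le F_l$. In both cases,

$$1-\gamma_l=\frac{F_l}n\big(1+O(\eta+F_l/n)\big),\qquad \gamma_l^2\le1-\frac{F_l}{2n}.$$

For the first claim, choose $\theta_*^{-1}\ll M\ll\min(L-j,n)$. Prop. 3(iii) gives $\sum\psi_l\to\infty$, so the product in Eq. 16 vanishes. For the second, take $j+M=L+1$. Then $c_{L+1}=1$, $\cos^L\epsilon\to1$, and Prop. 3(ii) gives $\prod\gamma_l\to\Gamma_\lambda(s)$. □

### 7.1 Proof of Lemma 1

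The vectors $W^l\hat y^{l-1}$ are independent standard Gaussians, which gives the laws of $a_l$ and $G$. Define

$$P_l=\Pi_l-\hat y^l(\hat y^l)^\top,\qquad b_l=\|P_lz^l\|^2/\bar n.$$

Given the forward pass, the restrictions of the matrices $W^{l+1}$ to $(y^l)^\perp$ are independent and Gaussian. Revealing them in decreasing order shows that the $\bar nb_l$ are independent $\chi^2_{N_l-1}$ variables. By Eq. 11,

$$\|\delta^l\|^2=b_l\|\delta^{l+1}\|^2+\frac{f^2}{\bar n\|y^l\|^2}. \tag{17}$$

Iterate this from $L$ down to $k$ and multiply by $\|y^{k-1}\|^2/\|y^L\|^2$. □

### 7.2 Proof of Theorem 1

Prop. 3(i) gives the claim on activations. Since $\cos\angle(J^k,J'^k)=c_k\cos\theta_{k-1}$, Prop. 4 leaves only the case $\lambda=0$.

**Step 1: stability over $O(D)$ layers.** Let $k\le j\le L$ with $j-k=O(D)$, and put $A_l=\partial y^l/\partial h^k$. Then $A_k=\bar n^{-1/2}Z_k$ and $A_l=\bar n^{-1/2}Z_lW^lA_{l-1}$. By sign symmetry, $\|A_l\|^2$ is a martingale. Also $\|A_k-A_k'\|^2\le2F_k/\bar n\to0$.

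Take corresponding columns $v,v'$ of $A_{l-1},A_{l-1}'$, and let $\omega,\omega'$ be the first coordinates of $W^lv,W'^lv'$. By sign symmetry again, for both activations, the new columns have expected squared distance

$$\mathbb E(\omega-\omega')^2+2\mathbb E[\omega\omega'\mathbb 1_{g_1g_1'<0}].$$

Using Eq. 12 and $\epsilon\le\psi_l$, and summing over columns,

$$\mathbb E_{l-1}\|A_l-A_l'\|^2\le\|A_{l-1}-A_{l-1}'\|^2+C\psi_l\big(\|A_{l-1}\|^2+\|A_{l-1}'\|^2\big).$$

The last terms sum to $o_P(1)$, by Prop. 3(iv) and the maximal inequality. Stop just before this predictable sum exceeds a small constant, and apply Markov's inequality. This gives $\|A_j-A_j'\|\to0$.

Attach to layer $j$ a pair of Gaussian readouts with correlation $\cos\epsilon$. Let $f_\circ,f_\circ'$ be their outputs and $\delta_\circ,\delta_\circ'$ their gradients with respect to $h^k,h'^k$. Then $\|\delta_\circ-\delta_\circ'\|\to0$. By Eq. 17, $\|\delta_\circ\|^2$ is at least a product of $O(n)$ backward gains, whose logarithm is tight. Hence

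$$\|\delta_\circ-\delta_\circ'\|/\|\delta_\circ\|\to0. \tag{18}$$

If $L=O(n)$, take $j=L$ and the true readouts, and we are done.

**Step 2: later layers are forgotten.** Let $L/n\to\infty$. Take $j=k+\lceil T_0n\rceil$ and auxiliary readouts independent of both networks. We claim that

$$\big\|\mathrm{sgn}(f)\,\hat\delta^k-\mathrm{sgn}(f_\circ)\,\hat\delta_\circ\big\|\to0\quad\text{as }n\to\infty\text{ and then }T_0\to\infty. \tag{19}$$

This quantity is flip-invariant, counting the auxiliary readout among the outgoing weights. So we may work in the frozen network and condition on gates with all $N_l\ge n/4$.

From layer $j$ down to layer $k$, the two backward vectors are multiplied by the same independent Gaussian matrices. Each step multiplies each norm by a variable with law $\chi_{N_l}/\sqrt{\bar n}$. It multiplies the area they span by a variable with law $\chi_{N_l}\chi_{N_l-1}/\bar n$. Within each of these three sequences, the factors are independent.

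The change in the log-sine of their angle therefore has mean $\sum_l\mathbb E\log(\chi_{N_l-1}/\chi_{N_l})\le-cT_0$ and variance at most $CT_0$. So the angle between the lines spanned by $\delta^k$ and $\delta_\circ$ tends to zero. Moreover, $f=\langle\delta^k,h^k\rangle$ and $f_\circ=\langle\delta_\circ,h^k\rangle$, where $h^k$ is isotropic and independent of both vectors. Two unit vectors at angle $\vartheta$ are separated by $(h^k)^\perp$ with probability $\vartheta/\pi$. This proves Eq. 19.

Eq. 19 also holds for the primed network. By Prop. 3(i), $ff'>0$ and $f_\circ f_\circ'>0$ with probability tending to one. Together with Eq. 18, this gives $c_k\to1$. □

### 7.3 Proof of Theorem 2

Conditioning on both forward passes biases each $b_l$ by $O(1/n)$, through $\zeta_l$. Over $n$ layers this could affect the limit. We first show that it averages out.

**Step 1: if $\lambda=\infty$ and $\theta_*^{-1}\ll j-l\ll n$, then $\zeta_l$ and $\zeta_j$ are asymptotically independent.** Set $v^l=e^l$ and $v^i=\bar n^{-1/2}Z_iW^iv^{i-1}$ for $i>l$. The chain rule gives

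$$\zeta_l=\frac{\|\delta^{j+1}\|}{\|\delta^{l+1}\|}\langle z^j,v^j\rangle.$$

The ratio tends to $1$, because its inverse square is a product of $o(n)$ factors $b_i+\langle z^i,\hat y^i\rangle^2/\bar n$.

The linear map taking $v^l$ to $v^j$ also takes $y^l$ to $y^j$. It preserves the squared norm of a given vector in the mean, with relative variance $O((j-l)/n)$. By polarization, $\|v^j\|\to1$ and $\langle v^j,\hat y^j\rangle\to0$.

Let $\bar v^i$ be the normalized component of $v^i$ orthogonal to $y^i$, and put $p_i=\langle\bar v^i,e^i\rangle$. We have shown that $\zeta_l=\langle z^j,\bar v^j\rangle+o_P(1)$. By $(\star)$, it suffices to prove $p_j\to0$.

At layer $i$, let $\omega=W^i\bar v^{i-1}$, which is independent of $g$. Put $\Theta=\sqrt\kappa\,\dot\sigma(g)\omega$, unit by unit. Then $p_i$ is the cosine between $\Theta$ and $\Delta$ after both are projected off $Y$. It is a function of the empirical Gram matrix of $(Y,\Delta,\Theta)$. For one unit, $\mathbb E|\Theta|^2=1$ and $\mathbb E\,\Theta\cdot Y=0$, and Gaussian integration by parts gives

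$$\mathbb E\,\Theta\cdot Y'=\mathbb E[\omega g'\mathbb 1_{gg'>0}]=(1-\psi_i/\pi)\cos\epsilon\,\sin\theta_{i-1}\;p_{i-1}.$$

At the mean Gram matrix, the projected vectors have squared norms $1$ and $(1+K)/2$. So the function is smooth there, and its value is $\mathbb E\,\Theta\cdot Y'/\sqrt{1-K^2}$, with $K=K(\psi_i)$. We have

$$\cos\epsilon\sin\theta_{i-1}\le\sin\psi_i,\qquad1-K\ge(1-\psi_i/\pi)(1-\cos\psi_i),\qquad1+K\ge1+\cos\psi_i.$$

Since $|p_i|\le1$, the Taylor rule now yields

$$\mathbb E_{i-1}p_i^2\le(1-\psi_i/\pi)p_{i-1}^2+C/n.$$

On the second half of $(l,j]$, Prop. 3(iii) turns this into $\mathbb Ep_i^2\le(1-\theta_*/\pi)\mathbb Ep_{i-1}^2+o(\theta_*)$. Hence $\mathbb Ep_j^2\to0$.

**Step 2: the backward gains.** Assume $\lambda=\infty$ or $L=o(n)$, and consider an interval of $M\asymp D$ layers starting at $k$. Write

$$\bar nb_l-(N_l-1)=\big(\|\Pi_l\xi^l\|^2-N_l\big)+d_l. \tag{20}$$

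By Eq. 15, $d_l=O_{L^p}(1)$. We claim that the partial sums of $d_l$ are uniformly $o_P(\sqrt{nM})$. This is immediate if $L=o(n)$, so suppose $M\asymp n$ and $\lambda=\infty$. Since $P_lz^l=P_l(I-E_l)\xi^l+\zeta_lP_le^l$, and $\zeta_l$ is $\mathcal G_{l+1}$-measurable,

$$\mathbb E[d_l\mid\mathcal G_{l+1}]=(\zeta_l^2-1)\|P_le^l\|^2.$$

The centered parts of the $d_l$ have partial sums $O_P(\sqrt M)$. Next,

$$1-\|P_le^l\|^2=\|(I-\Pi_l)\hat y'^l\|^2/\sin^2\theta_l.$$

Only units with $g_ig_i'<0$ contribute to the numerator, and for these $|g_i'|\le|g_i-g_i'|$. By Eq. 12 its conditional mean is $O(\psi_l^3)$, while $\sin^2\theta_l\asymp\psi_l^2$. So $\|P_le^l\|\to1$ in every $L^p$, uniformly in $l$.

It remains to sum $\zeta_l^2-1$. Split the interval into blocks of length $M_0$, with $\theta_*^{-1}\ll M_0\ll n$. Step 1 applies to all but a vanishing fraction of the pairs in a block. As all moments are bounded, block averages tend to zero in $L^2$, uniformly over blocks. Incomplete blocks contribute $O_P(\sqrt{M_0M})$ by Cauchy–Schwarz. This proves the claim.

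The first terms in Eq. 20 and their primed versions are martingale differences in decreasing $l$. Their conditional variances are $2N_l$ and $2N_l'$, their fourth moments are $O(n^2)$, and their conditional covariance is

$$2\gamma_l\sqrt{N_lN_l'}\,c_{l+1}^2\cos^2\epsilon.$$

Apply Prop. 4 and the martingale functional central limit theorem. Divided by $\sqrt{2\bar nM}$, the partial sums of Eq. 20 for the two networks converge jointly to standard Brownian motions. They are asymptotically independent of $\mathcal F$, which lies in the initial $\sigma$-field. If $\lambda=\infty$, the two motions are independent. If $L=o(n)$ and the interval is $[k,L]$, their terminal covariance is $(1-t)^{-1}\int_t^1\Gamma_\lambda^2$.

**Step 3: conclusion.** The variables $a_l-a_l'$, $\log(a_l'/a_l)$ and $(N_l-N_l')/\bar n$ are forward martingale differences with conditional variance $O(\psi_l/n)$. By Prop. 3(i), their partial sums over $M$ layers are $o_P(\sqrt{M/n})$. Also $G-G'\to0$. So the two networks share their forward limits. Together with Eq. 18, this proves (c).

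For (a), Lemma 1 gives

$$\log\|J^k\|^2=\sum_{l<k}(a_l-1)+\sum_{l\ge k}\Big(\frac{N_l}{\bar n}-1\Big)+\sum_{l\ge k}\Big(b_l-\frac{N_l-1}{\bar n}\Big)+O_P(L/n).$$

In units of $L/n$, the three sums are asymptotically independent Gaussians with variances $(3\kappa-1)t$, $(\kappa-1)(1-t)$ and $2\kappa(1-t)$. The first two are shared by the networks. By Step 2, the third has covariance $2\kappa\int_t^1\Gamma_\lambda^2$ with its primed version. This gives Eq. 8. The claim for $y^L$ follows from $\log\|y^L\|^2=\sum_l\log a_l$.

For (b), expand $\log(b_l/a_l)$ to second order. Over $O(n)$ layers, the quadratic terms cancel by the law of large numbers. The linear term is

$$\Big(b_l-\frac{N_l-1}{\bar n}\Big)-\Big(a_l-\frac{N_l}{\bar n}\Big)-\frac1{\bar n}.$$

Thus $\sum_{k\le l<k+s\bar n}\log(b_l/a_l)$ converges as a process to $\sqrt2(V_s-B_s)-s$, jointly with its primed version, in which $V'$ replaces $V$. For $T<\infty$, Eq. 9 follows from Eq. 6 by continuous mapping.

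For $T=\infty$, condition on the $N_l$, all at least $n/4$. The variables $\log(b_l/a_l)$ are independent, with mean at most $-1/n$ and variance $O(1/n)$. Apply Kolmogorov's inequality on dyadic blocks. With probability at least $1-C/T_0$, every partial sum of length $i\ge T_0n$ is at most $-i/(2n)$. The terms of Eq. 6 beyond $T_0n$ layers are therefore negligible as $T_0\to\infty$. □

### 7.4 Proof of Theorem 3

Fix finitely many values of $s$, including $0$. The numerator in the theorem is the sum over $l$ of $\log(a_l(s\epsilon)/a_l(0))$, where $a_l(s\epsilon)$ is the gain for the weights $W(s\epsilon)$. By Prop. 2, these are martingale differences.

The networks at $s_1\ne s_2$ form a pair with perturbation $|s_1-s_2|\epsilon$. Apply Prop. 2 and Prop. 3(iii) to this pair, using Prop. 3(i) to discard the first $o(L)$ layers. The conditional variances of the differences sum to

$$(1+o_{L^1}(1))\,\frac{4\theta_*^2L}{\bar n}\,|s_1-s_2|^{4/3}.$$

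By polarization, the normalized conditional covariances converge to

$$\tfrac12\big(|s_1|^{4/3}+|s_2|^{4/3}-|s_1-s_2|^{4/3}\big).$$

For Lindeberg's condition, put $\upsilon_l=\Phi(x_{l-1})/\theta_*^2$ for the relevant pair. A normalized increment has conditional second and fourth moments $O(\upsilon_l/L)$ and $O(\upsilon_l^2/L^2)$. So the Lindeberg sum is at most $CL^{-1}\sum_l\mathbb E[\upsilon_l\min(1,\upsilon_l/L)]$. This vanishes, since the retained $\upsilon_l$ are uniformly integrable by Prop. 3(iii). The martingale central limit theorem completes the proof. □

### 7.5 Proof of Theorem 4

**Step 1: reduction to the forward pass.** Put $\rho=\cos\epsilon$, $r=1-\rho$ and $\mathcal E(r)=1-\mathbb Eff'/\mathbb Ef^2$. As a function of the weights, $f$ is locally Lipschitz with polynomially bounded gradient. Its Hermite expansion shows that $\mathbb Eff'$ is a power series in $\rho$ with nonnegative coefficients, whose derivative is $\mathbb E\langle J,J'\rangle$. So $\mathcal E$ is concave on $[0,1]$, with $\dot{\mathcal E}(r)=\mathbb E\langle J,J'\rangle/\mathbb Ef^2$. We will prove

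$$\mathcal E(r)\le C(1+\nu)r^{2/3},\qquad|\mathcal E(r)-\Lambda r|\le Ce^{C\nu}\Lambda(\Lambda r)^{3/2}. \tag{21}$$

The second bound gives $\dot{\mathcal E}(0)=\Lambda$. Eq. 10 then follows from

$$\frac{\mathcal E(2r)-\mathcal E(r)}r\le\dot{\mathcal E}(r)\le\frac{\mathcal E(r)}r.$$

**Step 2: one block.** Set $(m,\alpha_l,\nu_l)=(2,\alpha,\alpha/n)$ for ResNets and $(1,\alpha/l,\alpha^2/(l^2n))$ for DenseNets. Let $\bar\alpha_l=\alpha_l/(1+\alpha_l)$ and $\mu_l=\prod_{j\le l}(1+\alpha_j)$. Then $\Lambda=1+m\sum\bar\alpha_l$ and $\sum\nu_l\le\nu$. Define $x_l$ and $\psi_l$ from the angle between $\mathbf y^l$ and $\mathbf y'^l$ as before, and put

$$q_l=\|\mathbf y^l\|^2,\qquad w_l=\sqrt{q_lq_l'},\qquad\mathbf y^l_\pm=\mathbf y^l\pm\mathbf y'^l.$$

From Eq. 5,

$$\mathbb E_{l-1}q_l=(1+\alpha_l)q_{l-1},\qquad\mathbb E_{l-1}\langle\mathbf y^l,\mathbf y'^l\rangle=\langle\mathbf y^{l-1},\mathbf y'^{l-1}\rangle+\alpha_lw_{l-1}\rho^{m-1}K(\psi_l). \tag{22}$$

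Let $S_+=q_{l-1}+q_{l-1}'$ and $S_-=\|\mathbf y^{l-1}_-\|^2+rS_+$. For signs $i,j$, conditionally on the earlier blocks,

$$\big\|\langle\mathbf y_i^l,\mathbf y_j^l\rangle-\mathbb E_{l-1}\langle\mathbf y_i^l,\mathbf y_j^l\rangle\big\|_{L^4}\le C\sqrt{\nu_lS_iS_j}. \tag{23}$$

Indeed, the sum and difference of the two ReLU outputs have i.i.d. coordinates with subgaussian norm $O(\sqrt{S_\pm})$. In a ResNet, the branch coordinates are i.i.d. Gaussian given those outputs. So inner products of branches fluctuate by $O(\alpha_l\sqrt{S_iS_j/n})$. The cross terms with the skip path, present only in ResNets, are $O(\sqrt{\alpha S_iS_j/n})$.

The ratios $Q_l=q_l/((1+\alpha_l)q_{l-1})$ are independent, have mean one, and satisfy $\|Q_l-1\|_{L^4}^2\le C\nu_l$. Also $\mathbb EQ_l^{-4}\le16$. For DenseNets this holds because $Q_l\ge1/2$. For ResNets it holds because the branch is isotropic and $\|\cdot\|^{-8}$ is superharmonic when $n\ge10$. The identity

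$$Q^{-2}=1-2(Q-1)+(Q-1)^2(2Q+1)/Q^2$$

then gives $\mathbb EQ_l^{-2}\le1+C\nu_l$, and the same bound holds for $\mathbb EQ_l^2$. Hence

$$\mathbb Eq_l^{\pm2}\le e^{C\nu}\mu_l^{\pm2}. \tag{24}$$

**Step 3: the first bound in Eq. 21.** Let $X_l=\mathbb E[w_lx_l]/\mu_l$. Then

$$\mathcal E(r)\le r+X_L+(1-\mathbb Ew_L/\mu_L).$$

Cauchy–Schwarz gives $\mathbb E_{l-1}w_l\le(1+\alpha_l)w_{l-1}$. Combining this with Eqs. 13 and 22 and Hölder's inequality,

$$X_l\le X_{l-1}+\bar\alpha_l\big(Cr-cX_{l-1}^{3/2}\big).$$

So $X_l\le Cr^{2/3}$ for all $l$. Next,

$$w_{l-1}-\frac{\mathbb E_{l-1}w_l}{1+\alpha_l}=\frac{w_{l-1}}2\,\mathbb E_{l-1}\big(\sqrt{Q_l}-\sqrt{Q_l'}\big)^2\le C\nu_lw_{l-1}(x_{l-1}+r).$$

For the inequality, normalize $q_{l-1}=q_{l-1}'=1$ by homogeneity, bound the square by $(Q_l-Q_l')^2/Q_l$, and apply Eq. 23 with opposite signs. Summing gives $1-\mathbb Ew_L/\mu_L\le C\nu r^{2/3}$, as required.

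**Step 4: the second bound in Eq. 21.** Since $K(\psi)=\cos\psi+O(\psi^3)$, iterating Eq. 22 gives

$$1-\mathcal E(r)=\rho\prod_l\big(1-\bar\alpha_l(1-\rho^m)\big)+O\Big(\sum_l\bar\alpha_l\frac{\mathbb E[w_{l-1}\psi_l^3]}{\mu_{l-1}}\Big). \tag{25}$$

The first term is $1-\Lambda r+O((\Lambda r)^{3/2})$.

Let $\mathsf d_l=\|\mathbf y^l_-\|^2$. Its conditional mean is at most $(1+\alpha_l)\mathsf d_{l-1}+2\alpha_lrS_+$, and its conditional variance is at most $C\nu_lS_-^2$. Put $\bar r=e^{C\nu}r$ and $\mathsf e_l=(\mathbb E\mathsf d_l^2/\mu_l^2+\bar r^2)^{1/2}$. By Eq. 24 and Minkowski's inequality,

$$\mathsf e_l\le(1+C\nu_l)(\mathsf e_{l-1}+4\bar\alpha_l\bar r),\qquad\text{so}\qquad\mathsf e_l\le Ce^{C\nu}\Lambda r.$$

Finally, $\psi_{l+1}^2\le C(x_l+r)$ and $2w_lx_l\le\mathsf d_l$. Hölder's inequality and Eq. 24 give

$$\mathbb E[w_l\psi_{l+1}^3]\le C(\mathbb Eq_l^{-2})^{1/4}(\mathbb E\mathsf d_l^2)^{3/4}+C\mu_lr^{3/2}\le Ce^{C\nu}\mu_l(\Lambda r)^{3/2}.$$

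Substituting this into Eq. 25 completes the proof. □
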